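# How Far Ahead Can the Lasso Be Predicted? An Iterated-Logarithm Threshold Through a Simulation of the Iterative Soft-Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Large dimensional theory expresses the error of a Lasso classifier through class statistics that are unknown in practice. This paper determines how much data such a prediction requires. From $m$ pilot samples, we want the test error that the Lasso will have when trained on $n\ge m$ samples, with the dimension proportional to $n$. For Gaussian mixtures with identity covariance, consistent prediction is possible if and only if $n/m=o(\log n)$. For general well-conditioned covariances, it is possible if and only if $n/m$ grows more slowly than **every iterated logarithm** of $n$. The second threshold is unchanged when the covariance is known and arbitrarily close to the identity. The upper bound comes from a distribution-free simulation of the iterative soft-thresholding algorithm (ISTA) on a vanishing fraction of the data. The lower bound makes the Lasso decode a multilayer secret-sharing scheme.

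## 1. Introduction

**Predicting the Lasso.** A main purpose of exact asymptotics is to tell how a classifier will perform before it is trained. Tiomoko et al. (2022) pursue this for the Lasso. They derive a formula for its classification error from an analysis of ISTA, and use it in place of cross-validation. The formula involves the class means, which they replace by empirical means. They leave the study of this estimation step open.

**On the cost of a prediction.** When dimension and sample size are comparable, the class means cannot be estimated consistently. The error is a single number, however, and may be much easier to learn. We therefore ask for the smallest pilot sample from which any method can predict the error at sample size $n$. The answer measures how much data a theory can save over training the classifier and testing it.

**State of the art.** For a known distribution, exact asymptotics are available for Gaussian designs (Miolane & Montanari, 2021; Celentano et al., 2023), Gaussian mixtures (Loureiro et al., 2021) and, recently, dependent non-Gaussian features (Zhang et al., 2026). Data-driven risk estimates (Bayati et al., 2013; Bellec, 2026) concern the sample size at hand, that is, $m=n$.

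The closest work is that of Kong & Valiant (2018), who estimate the accuracy of the *best linear predictor* in dimension $p$. They need $O(\sqrt p)$ samples for isotropic data, and $O(p^{1-c})$ samples for an unknown well-conditioned covariance, where $c>0$ depends on the precision. We know of no earlier consistency result or lower bound for extrapolating the error of the Lasso.

**Our contributions.**

- We find the exact range of consistent extrapolation for Gaussian mixtures, for every dimension ratio and every regularization level. It is logarithmic for identity covariance and lies below all iterated logarithms otherwise.
- For any data matrix of bounded normalized operator norm, we show that the test loss after a fixed number of ISTA steps on a smooth Lipschitz loss can be estimated from $o(n)$ samples. For concentrated data this extends to the square loss.
- We deduce that the regularization parameter can be tuned for $n$ samples after seeing only $o(n)$ of them.

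**Outline of the paper.** Section 2 defines the problem. Section 3 describes the method and states the results. Section 4 treats hyperparameter selection. The appendix contains the proofs.

**Related work.** Logarithmic extrapolation ranges are known for the unseen species problem (Orlitsky et al., 2016). Our identity-covariance result adapts classical tools: deconvolution (Stefanski & Carroll, 1990; Fan, 1991) and priors with matching moments (Cai & Low, 2011).

The simulation uses Gaussian cloning (Brennan et al., 2018) and signed kernels, which Lou et al. (2024) use for approximate reductions between statistical models. We need an exact reduction, and obtain one by adding rare outliers. The layered lower bound is in the spirit of secret sharing with simple reconstruction (Bogdanov et al., 2016). Our stability argument follows the strategy of Miolane & Montanari (2021).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letter $Z$ denotes an independent standard Gaussian variable or vector. The density of $\mathcal N(0,\sigma^2)$ is $\varphi_\sigma$, with $\varphi=\varphi_1$, and $Q(t)=\mathbb P(Z>t)$. Clipping to $[-\theta,\theta]$ is $[x]_\theta$, and $S_\theta(x)=x-[x]_\theta$. Scalar functions act entrywise. The $k$-fold iterated logarithm is $\log_k$. "With high probability" (w.h.p.) means with probability tending to one.

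## 2. Model and Assumptions

### 2.1. Lasso Classification Formalism

**Optimization problem.** Given data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and labels $y\in\{\pm1\}^n$, the classifier is $x\mapsto\operatorname{sign}(x^\top\omega^\star)$, where $\omega^\star$ minimizes
$$f(\omega)=\frac1{2n}\|y-X^\top\omega\|^2+\frac{\lambda}{\sqrt n}\|\omega\|_1 .\tag{1}$$

**Iterative soft-thresholding algorithm.** Let $A$ have rows $y_ix_i^\top/\sqrt n$, and put $w=\sqrt n\,\omega$. If $\|A\|\le L$, ISTA with step $L^{-2}$ reads
$$w^{t+1}=S_{\lambda/L^2}\big(w^t+L^{-2}A^\top(\mathbf 1-Aw^t)\big),\qquad w^0=0.\tag{2}$$
We also consider the general scheme
$$z^t=w^t+A^\top\psi(Aw^t),\qquad w^{t+1}=\gamma z^t-b(z^t),\qquad w^0=0,\tag{3}$$
where $\gamma\in[0,1]$ and $\psi,b$ are bounded and Lipschitz. It covers the logistic and Huber losses with an $\ell_1$ or elastic-net penalty.

### 2.2. Large-Dimensional Framework

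**Assumption 1 (Growth rate).** *As $n\to\infty$, $p/n\to c_0\in(0,\infty)$ and $\lambda>0$ is fixed. The pilot size satisfies $1\le m\le n$.*

**Assumption 2 (Gaussian mixture).** *The labels are fixed and the $x_i\sim\mathcal N(y_i\mu,\Sigma)$ are independent. The pair $(\mu,\Sigma)$ lies in*
$$\mathcal G_\eta=\{\|\mu\|\le2,\ \ (1+\eta)^{-1}I\preceq\Sigma\preceq(1+\eta)I\},\qquad \eta\ge0\text{ fixed}.$$

The expected test error is $\mathrm{err}_n(\mu,\Sigma)=\mathbb E\,Q(\mu^\top\omega^\star/\|\omega^\star\|_\Sigma)$, with $0/0=0$. The minimax prediction risk is
$$R_\eta(n,m)=\inf_{\hat e}\ \sup_{(\mu,\Sigma)\in\mathcal G_\eta}\mathbb E\,|\hat e-\mathrm{err}_n(\mu,\Sigma)|,$$
where $\hat e$ is any randomized function of $m$ labelled samples.

One result uses the broader data model of Tiomoko et al. (2022), with unrestricted class covariances.

**Assumption 3 (Concentrated data).** *The columns of $X$ are independent, and identically distributed within each class. The class means have bounded norm and the class proportions are bounded away from zero. Every $1$-Lipschitz function of $X$ deviates from its median by more than $t$ with probability at most $Ce^{-ct^2}$.*

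## 3. Main Result and Proof Sketch

### 3.1. Outline of the Main Technical Steps

**Simulating ISTA.** A small pilot cannot approximate $w^t$. We instead generate a vector whose law is *exactly* that of $\tilde w^t+\sigma_tZ$, where the hidden vector $\tilde w^t$ is close to $w^t$ and $\sigma_t$ is large.

Linear maps preserve this form. We construct a Markov kernel that also preserves it through a scalar nonlinearity. With probability $1-\delta$ this kernel ignores its input, so most rows of $A$ are never read. Each nonlinearity exponentiates $\sigma_t$. An average over $n$ coordinates removes the final noise as long as $\sigma_t=o(\sqrt n)$.

**Why the exponentials are needed.** We hide a bit in a class mean so that soft-thresholding detects it, while noise of variance $\sigma^2\asymp n/m$ leaves only an $e^{-c\sigma^2}$ chance of revealing it. A Hadamard block in $\Sigma^{-1}$ combines many such bits into the input of a second group of coordinates. The pilot sees this input through noise of variance $e^{c\sigma^2}$. Repeating the construction gives a tower of any height.

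### 3.2. Main Result: The Range of Consistent Prediction

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) $R_0(n,m)\to0$ if and only if $n/m=o(\log n)$.*

*(b) For every $\eta>0$, $R_\eta(n,m)\to0$ if and only if*
$$n/m=o(\log_k n)\quad\text{for every fixed }k.\tag{4}$$
*This equivalence also holds when $\Sigma$ is given to the predictor.*

The positive part of (b) rests on a statement about arbitrary training and test matrices $A$ and $B$.

**Theorem 2.** *Fix $L\ge1$, $T\ge1$ and $\varepsilon>0$. Let $\psi,b,h$ be $L$-Lipschitz and bounded by $L$. For all large $n$ and all $p\le Ln$, there is a randomized algorithm with the following property. For all $A,B\in\mathbb R^{n\times p}$ of norm at most $L$, it reads at most $n/\log_{2T+2}n$ rows, at positions independent of $A$ and $B$, and returns $\hat H$ with*
$$\mathbb E\Big|\hat H-\frac1n\sum_{i=1}^nh\big((Bw^T)_i\big)\Big|\le\varepsilon ,$$
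*where $w^T$ is the iterate (3) computed on all of $A$.*

**Corollary 1.** *Let Assumption 1 and either Assumption 2 or 3 hold. Let $\omega=w^T/\sqrt n$ come from (2), with $T$ fixed and $L$ a large constant. For bounded Lipschitz $h$ and $\varepsilon>0$, the test loss $\mathbb E[h(yx^\top\omega)\mid\omega]$ can be estimated with mean absolute error at most $\varepsilon$ from $n/\log_{2T+2}n$ training and test samples, for all large $n$. Test labels follow the training proportions.*

Algorithm 1 summarizes the construction. The kernels $q_\psi,q_b,q_h$ come from Lemma 1. In each line, $\sigma$ is the current noise level and $s$ is the output level of the kernel.

**Algorithm 1** Simulation of ISTA from a subsample

1. Draw $Y\sim\mathcal N(0,\delta^{-2}I_p)$. Repeat steps 2–5 $T$ times.
2. Clone: set $(Y',Y'')=(Y+\sigma Z,\,Y-\sigma Z)$.
3. Put each row in a set $I$ with probability $\delta$. Set $U=A_IY'+\sigma\,\mathcal N(0,L^2\mathrm{Id}-A_IA_I^\top)$ and draw $V_i\sim q_\psi(U_i,\cdot)$ for $i\in I$.
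4. Set $Y=Y''+A_I^\top V+s\,\mathcal N(0,L^2\mathrm{Id}-A_I^\top A_I)$.
5. Clone again. Draw $V_j\sim\frac12\mathcal N(0,s^2)+\frac12q_b(Y_j',\cdot)$ for all $j$, and set $Y=\gamma Y''-V$.
6. Run step 3 with $(B,Y,h)$ in place of $(A,Y',\psi)$. Draw $V_i\sim\mathcal N(0,s^2)$ for $i\notin I$, and return $\frac1n\sum_iV_i$.

### 3.3. Main Theoretical Insights

**Prediction is cheaper than training.** Some sequences $m=o(n)$ satisfy (4). The error at any fixed multiple of the available sample size can therefore be predicted consistently, although neither $\mu$ nor $\Sigma$ can be estimated.

**The isotropic model is exceptional.** Allowing any fixed amount of correlation makes a pilot of size $n/\log\log\log n$ insufficient. The difficulty lies in the unknown mean, since knowing $\Sigma$ does not remove it.

**The Lasso is harder to predict than the best linear rule.** Kong & Valiant (2018) save a power of the dimension at every fixed precision. For the Lasso, saving even one fixed iterated logarithm forces an error that does not vanish.

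## 4. Application to Hyperparameter Selection

**Corollary 2.** *Let $\Lambda\subset(0,\infty)$ be a compact interval, and let $m$ satisfy the relevant condition of Theorem 1. There is a choice $\hat\lambda\in\Lambda$, computed from the pilot, such that uniformly over $\mathcal G_\eta$,*
$$\mathbb E\,\mathrm{err}_n(\hat\lambda)-\inf_{\lambda\in\Lambda}\mathrm{err}_n(\lambda)\to0 .$$

*Proof.* The constants in Appendix B.1 are uniform over $\Lambda$. Changing $\lambda$ to $\lambda'$ changes the function $F_g$ defined there by at most $C|\lambda-\lambda'|$ on bounded sets. Lemma 2 and Proposition 1 then give $|\mathrm{err}_n(\lambda)-\mathrm{err}_n(\lambda')|\le C|\lambda-\lambda'|^{1/2}+o(1)$. Apply Theorem 1 on a finite grid, select the best prediction, and refine the grid slowly. ∎

## 5. Concluding Remarks

We have determined when the error of the Lasso classifier can be predicted from a smaller sample. The results concern what is statistically possible: the constants of Algorithm 1 are towers, and the gaps in the lower bound shrink rapidly with $k$. For non-Gaussian data we treat ISTA iterates and not the exact minimizer. It remains open which conditions on $\Sigma$ restore a logarithmic range, and whether tuning $\lambda$ is strictly easier than predicting the error.

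---

# Appendix

Section A proves Theorem 2 and Corollary 1. Section B proves the sufficiency statements of Theorem 1, and Section C proves necessity. We twice use the following consequence of the Cauchy–Schwarz inequality and Plancherel's identity:
$$\|u\|_{L^1}\le C(\|\hat u\|_{L^2}+\|\hat u'\|_{L^2}).\tag{5}$$

## A. Simulation of ISTA

### A.1. An exact kernel

**Lemma 1.** *Let $h$ be $L$-Lipschitz with $|h|\le L$, and let $\varepsilon\in(0,1)$. There is $C=C(L,\varepsilon)$ with the following property. For $\sigma\ge1$, $\delta\in(0,\frac12]$ and $s=e^{C\sigma^2}/\delta^2$, there are Markov kernels $P_h,q_h$ on $\mathbb R$ such that, for every $x$ and $F\sim P_h(x,\cdot)$,*
$$\mathbb E(F-h(x))^2\le\varepsilon^2,\qquad \mathrm{Law}(F+sZ)=(1-\delta)\,\mathcal N(0,s^2)+\delta\,\mathbb E\,q_h(x+\sigma Z,\cdot).$$

*Proof.* Take a probability density $k$ with $\hat k\in C_c^\infty$ and second moment at most $\varepsilon^2/(2L^2)$. A rescaling of $|u|^2$ with $\hat u\in C_c^\infty$ will do. Define $k_\sigma$ by $\hat k_\sigma(\xi)=\hat k(\xi)e^{\sigma^2\xi^2/2}$. Then $k_\sigma$ is real, $\int k_\sigma=1$ and $k_\sigma*\varphi_\sigma=k$. By (5), $M:=\|k_\sigma\|_{L^1}$ lies in $[1,e^{C_1\sigma^2}]$.

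Put $R=C_2(M/\delta)^2$ and $\alpha=\varepsilon^2/(8R^2)$, with $C_2=C_2(L,\varepsilon)$ large. Choose $C$ so that $s\ge R$. With probability $1-\alpha$, let $F=h(x+U)$ with $U\sim k$. Otherwise let $F=\pm R$ with a uniform sign. Then $\mathbb E(F-h(x))^2\le\varepsilon^2/2+\alpha(R+L)^2\le\varepsilon^2$.

For $z,y\in\mathbb R$ and $t=z/s^2$, set
$$\Lambda(y,z)=(1-\alpha)\int e^{th(y+u)-h(y+u)^2/2s^2}k_\sigma(u)\,du+\alpha e^{-R^2/2s^2}\cosh(tR).$$
We have $\int\Lambda(y,z)\varphi_s(z)dz=1$. Since $k_\sigma*\varphi_\sigma=k$, the density of $F+sZ$ is $\varphi_s(z)\,\mathbb E\Lambda(x+\sigma Z,z)$. It suffices to prove $\Lambda\ge1-\delta$, for then we can take
$$q_h(y,dz)=\delta^{-1}(\Lambda(y,z)-1+\delta)\varphi_s(z)\,dz.$$

Let $t_0=\delta/(8ML)$. For $C_2$ large, we have $\alpha\le\delta/2$, $L^2/s^2\le\delta/(8M)$ and $\frac\alpha4e^{(R-L)t_0}\ge2M$.

If $|t|\le t_0$, the exponent in the integral has modulus at most $\delta/(4M)$. The integral is then at least $1-\delta/2$, so $\Lambda\ge(1-\delta/2)^2\ge1-\delta$.

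If $|t|\ge t_0$, then $\Lambda\ge-Me^{L|t|}+\frac\alpha4e^{R|t|}\ge Me^{L|t|}\ge1$. ∎

### A.2. Proof of Theorem 2

Say that a procedure *implements* a Markov kernel $K$ from level $\sigma$ to level $\sigma'$ if, for every $x$, it turns $x+\sigma Z$ into a sample of $K(x,\cdot)*\mathcal N(0,\sigma'^2\mathrm{Id})$. Implementations can be composed. They can also be run in parallel on disjoint sets of coordinates, and noise can be added to equalize levels.

**Linear maps.** If $\|D\|\le L$, then $Y\mapsto DY+\sigma\mathcal N(0,L^2\mathrm{Id}-DD^\top)$ implements $x\mapsto Dx$ from $\sigma$ to $L\sigma$. Duplicating a vector and adding two vectors are special cases, with $L=\sqrt2$.

**Nonlinearities.** Applying Lemma 1 independently in each coordinate implements $P_h$ coordinatewise. We use it with an accuracy $\varepsilon'$ chosen below.

**Gradients.** Compose the implementations of $A$, $P_\psi$ and $A^\top$. Let $I$ be the set of coordinates in which the middle step uses $q_\psi$. It contains each index independently with probability $\delta$.

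The middle step needs only the coordinates in $I$ of its input. These are $A_IY+\sigma\mathcal N(0,L^2\mathrm{Id}-A_IA_I^\top)$. Outside $I$, its outputs $V_i$ are independent $\mathcal N(0,s^2)$ variables. Their contribution $A_{I^c}^\top V_{I^c}$, together with the noise added by the last step, is centered Gaussian with covariance
$$s^2(A_{I^c}^\top A_{I^c}+L^2\mathrm{Id}-A^\top A)=s^2(L^2\mathrm{Id}-A_I^\top A_I).$$
The composition can therefore be sampled exactly from the rows $A_I$ alone.

**The hidden chain.** It follows that Algorithm 1 implements the Markov chain $\tilde w^t$ obtained from (3) by replacing $\psi$ and $b$ with $P_\psi$ and $P_b$. By Lemma 1 and the Lipschitz bounds,
$$(\mathbb E\|\tilde w^{t+1}-w^{t+1}\|^2)^{1/2}\le C(\mathbb E\|\tilde w^{t}-w^{t}\|^2)^{1/2}+C\varepsilon'\sqrt n .$$
The output has the law of $\frac1n\sum_i(F_i+sZ_i)$, where $F_i\sim P_h((B\tilde w^T)_i,\cdot)$ and $s$ is the final level. Its mean absolute error is at most $C(L,T)\varepsilon'+s/\sqrt n$. Fix $\varepsilon'$ so that the first term is at most $\varepsilon/2$.

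**Noise and sample size.** Take $1/\delta=2(T+1)\log_{2T+2}n$. The level starts at $1/\delta$ and can be kept nondecreasing. One nonlinearity, with the adjacent linear steps, takes it from $\sigma$ to some $\sigma'\le C\sigma^2e^{C\sigma^2}$. Hence $\sigma'^3\le\exp(\sigma^3)$ for large $n$. There are $2T+1$ nonlinearities and $\delta^{-3}\le\log_{2T+1}n$, so $s^3\le n$.

Finally, w.h.p. at most $2(T+1)\delta n$ rows are requested. We return zero if more are. ∎

### A.3. Proof of Corollary 1

For unit vectors $u,v$, the function $u^\top Xv$ is $1$-Lipschitz and has mean $O(\sqrt n)$. A union bound over $1/4$-nets gives $\|A\|\le L$ w.h.p.

Replace $A$ by its Frobenius projection onto $\{\|\cdot\|\le L\}$. This projection is $1$-Lipschitz and commutes with row permutations. By induction on $t\le T$, the residual $r^t=\mathbf 1-Aw^t$ satisfies $\|r^t\|\le C\sqrt n$ and is a $C$-Lipschitz function of $X$.

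The coordinates of $r^t$ are exchangeable within each class, and fully exchangeable under Assumption 2. Thus $\mathbb E(r_i^t)^2\le C$, and concentration improves this to $\mathbb E(r_i^t)^4\le C$. Consequently $\mathbb E\|r^t-[r^t]_K\|^2\le Cn/K^2$.

Now run (3) with $\psi(u)=L^{-2}[1-u]_K$, $b=[\,\cdot\,]_{\lambda/L^2}$ and $\gamma=1$. Its $T$-th iterate is within $C\sqrt n/K$ of that of (2) in root mean square, with $C$ independent of $K$. Choose $K$ large and apply Theorem 2, with a larger constant in place of $L$ and with $B$ an independent copy of $A$. We clip the output to the range of $h$, and return zero if the rows read violate the norm bound. The empirical test loss on $B$ differs from its conditional mean by $O(n^{-1/2})$ in mean. ∎

## B. Sufficiency in Theorem 1

### B.1. Stability of the Lasso

We consider an arbitrary sequence of models in $\mathcal G_\eta$. Constants depend only on $(\lambda,c_0,\eta)$, so all conclusions are uniform over the class. For $g\sim\mathcal N(0,\Sigma/n)$, define
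$$u(\omega)=(\Sigma^{1/2}\omega,\,1-\mu^\top\omega),\qquad F_g(\omega)=\tfrac12\big(\|u(\omega)\|-g^\top\omega\big)_+^2+\frac\lambda{\sqrt n}\|\omega\|_1 .$$
Let $\omega_g$ minimize $F_g$, and put $\tau=\|u(\omega_g)\|$ and $\nu=(\tau-g^\top\omega_g)_+$.

**Lemma 2.** *W.h.p., the set $\{F_g\le1\}$ lies in a ball of radius $C$, the numbers $\tau,\nu,\|\omega_g\|$ lie in $[c,C]$, and*
$$F_g(\omega)-F_g(\omega_g)\ge c\|\omega-\omega_g\|^2\quad\text{whenever }F_g(\omega)\le1.\tag{6}$$
*Each of $F_g(\omega_g)$, $\mu^\top\omega_g$, $\|\omega_g\|_\Sigma$, $\tau$ and $\nu$ is within $o_P(1)$ of a deterministic sequence.*

*Proof.* **Bounds.** Split $g=[g]_{K/\sqrt n}+S_{K/\sqrt n}(g)$. For a large constant $K$, the second term has small norm w.h.p., by a second moment bound and Gaussian concentration. So, on an event $\mathcal E$ of probability tending to one,
$$\|g\|\le C,\qquad g^\top\omega\le K\|\omega\|_1/\sqrt n+\tfrac12\|u(\omega)\|\quad\text{for all }\omega.\tag{7}$$
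This bounds $\{F_g\le1\}$, a set which contains $\omega_g$ because $F_g(0)=\frac12$. Also $\|u(\omega)\|\ge c$ for all $\omega$.

Differentiating $F_g(t\omega_g)$ at $t=1$ gives $\|\omega_g\|_1/\sqrt n\le C\nu$. Then (7) yields $\nu\ge\tau/2-C\nu$, so $\nu\ge c$.

**Growth.** Put $\Delta=\|u(\omega)\|-u(\omega)^\top u(\omega_g)/\tau\ge0$. The inequality $\frac12x_+^2\ge\frac12\nu^2+\nu(x-\nu)+\frac12(x_+-\nu)^2$ and the optimality condition at $\omega_g$ give
$$e:=F_g(\omega)-F_g(\omega_g)\ge\nu\Delta+\tfrac12\big((\|u(\omega)\|-g^\top\omega)_+-\nu\big)^2 .$$
With $t=\|u(\omega)\|/\tau$, we have $\|u(\omega)-tu(\omega_g)\|^2=2\|u(\omega)\|\Delta\le Ce$. Hence $\omega=t\omega_g+O(\sqrt e)$ and $\|u(\omega)\|-g^\top\omega=t\nu+O(\sqrt e)$. The squared term now forces $t=1+O(\sqrt e)$, which proves (6).

**Concentration.** By (6), $\|\omega_g-\omega_{g'}\|^2\le C\|g-g'\|$ for $g,g'\in\mathcal E$. The five listed quantities are thus uniformly Hölder on $\mathcal E$. By Gaussian concentration, two sets whose probabilities are bounded below lie at distance $O(n^{-1/2})$. Each quantity therefore concentrates around its median on $\mathcal E$.

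**Norm.** The optimality condition is
$$\frac\nu\tau\big((1-\mu^\top\omega_g)\mu+\tau g-\Sigma\omega_g\big)\in\frac\lambda{\sqrt n}\,\partial\|\omega_g\|_1 .\tag{8}$$
Its left side is $\mu+g+O(\|\omega_g\|)$, so $\|S_{\lambda/\sqrt n}(\mu+g)\|\le C\|\omega_g\|$. The norm on the left has second moment at least $cp/n$ and variance $O(1/n)$. Hence $\|\omega_g\|\ge c$ w.h.p. ∎

Let $f_n,\mathfrak m_n,\alpha_n$ be the deterministic sequences for $F_g(\omega_g)$, $\mu^\top\omega_g$ and $\|\omega_g\|_\Sigma$.

**Proposition 1.** *For each $\varepsilon\in(0,1)$, w.h.p. every $\omega$ with $f(\omega)\le\min f+c\varepsilon^2$ satisfies*
$$|\mu^\top\omega-\mathfrak m_n|+\big|\|\omega\|_\Sigma-\alpha_n\big|<\varepsilon.\tag{9}$$
*In particular, $\mathrm{err}_n=Q(\mathfrak m_n/\alpha_n)+o(1)$.*

*Proof.* We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $G,Z,Z'$ be independent and standard Gaussian, and let $\Psi$ be continuous. Over compact sets, define
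$$\Phi=\min_w\max_v\ v^\top Gw+\Psi(w,v),\qquad \phi=\min_w\max_v\ \|w\|Z^\top v+\|v\|Z'^\top w+\Psi(w,v).$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

Write the quadratic term of (1) as
$$\max_v\ n^{-1/2}v^\top\big((1-\mu^\top\omega)\mathbf 1+G\Sigma^{1/2}\omega\big)-\tfrac12\|v\|^2 .$$
For $\omega$ in a fixed ball, $v$ may w.h.p. be restricted to a fixed larger ball in both problems. Uniformly in such $\omega$,
$$n^{-1/2}\big\|(1-\mu^\top\omega)\mathbf 1+\|\omega\|_\Sigma Z\big\|=\|u(\omega)\|+o_P(1).$$
The auxiliary objective, maximized over $v$, is therefore $F_g+o_P(1)$.

Take a ball so large that (9) fails on its boundary, and let $\mathcal S$ be the part of the ball where (9) fails. By Lemma 2 and the two comparison inequalities, the minimum of $f$ on the ball is at most $f_n+o_P(1)$, while $\min_{\mathcal S}f\ge f_n+3c\varepsilon^2$ w.h.p. The convex set $\{f\le f_n+2c\varepsilon^2\}$ meets the ball and avoids $\mathcal S$. It thus lies inside the ball and satisfies (9). ∎

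### B.2. General covariance

Fix $\varepsilon>0$. ISTA satisfies $f(\omega^T)-\min f\le L^2\|\omega^\star\|^2/(2T)$ (Beck & Teboulle, 2009, Theorem 3.1), and $\|\omega^\star\|\le C$ w.h.p. By Proposition 1, there is a fixed $T$ such that w.h.p. the test error of $\omega^T$ is within $\varepsilon$ of $\mathrm{err}_n$ and $\|\omega^T\|_\Sigma\ge c$.

Let $h$ equal $1$ on $(-\infty,0]$, vanish on $[\varepsilon,\infty)$, and be linear in between. Given $\omega^T$, the test score is Gaussian with standard deviation at least $c$. The test loss for $h$ is thus within $C\varepsilon$ of the test error.

Under (4), $m\ge n/\log_{2T+2}n$ for large $n$. The rows read in Corollary 1 are i.i.d., so the pilot can supply them. Hence $\limsup R_\eta\le C\varepsilon$, and $\varepsilon$ was arbitrary. ∎

### B.3. Identity covariance

Let $\hat\mu$ be the pilot mean of the $y_ix_i$, and let $\sigma^2=n/m=o(\log n)$. Choose $\Xi\to\infty$ with $\sigma^2\Xi^2\le\frac12\log n$.

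Put $\chi_\mu(\xi)=p^{-1}\sum_je^{i\xi\sqrt n\mu_j}$. For $|\xi|\le\Xi$, the statistic $e^{\sigma^2\xi^2/2}\chi_{\hat\mu}(\xi)$ is unbiased for $\chi_\mu(\xi)$ and has variance $O(n^{-1/2})$. Also, $\|\hat\mu\|^2-p/m$ is unbiased for $\|\mu\|^2$ and has variance $O(1/m+p/m^2)=o(1)$. A minimum-distance fit to these statistics gives $\mu'$ with $\|\mu'\|\le2$ and
$$\big|\|\mu\|^2-\|\mu'\|^2\big|+\int_{-\Xi}^\Xi|\chi_\mu-\chi_{\mu'}|\to0\tag{10}$$
in probability. We predict $\mathrm{err}_n(\mu',I)$. It suffices to show that, for deterministic sequences, (10) implies $\mathrm{err}_n(\mu,I)-\mathrm{err}_n(\mu',I)\to0$.

The empirical laws of the coordinates of $\sqrt n\mu$ and $\sqrt n\mu'$ have bounded second moments. Along subsequences they converge weakly, and by (10) the limits agree. After sorting, the coordinates therefore differ by $o(1)$ outside a set $\mathcal I$ of size $o(n)$. By (10) again, $\|\mu_{\mathcal I}\|-\|\mu'_{\mathcal I}\|\to0$.

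Combine the sorting permutations with an orthogonal map of $\mathbb R^{\mathcal I}$. This gives an orthogonal matrix $O$ with
$$\|O\mu-\mu'\|\to0,\qquad \big|\|O\omega\|_1-\|\omega\|_1\big|\le\sqrt{|\mathcal I|}\,\|\omega\|.$$
Let $F'$ be the auxiliary function for $\mu'$. Then $F'_{Og}(O\omega)-F_g(\omega)=o_P(1)$ uniformly on bounded sets. By (6), the two models have the same $\mathfrak m_n$ and $\alpha_n$ up to $o(1)$. Proposition 1 concludes. ∎

## C. Necessity in Theorem 1

We use Le Cam's argument. Suppose two priors give mass at least $0.9$ to models of $\mathcal G_\eta$ with $\mathrm{err}_n\ge t_n+\varepsilon$ and $\mathrm{err}_n\le t_n-\varepsilon$, respectively. Suppose also that the two laws of the pilot are at total variation (TV) distance $o(1)$. Then the test $\hat e>t_n$ has total error probability at least $1-o(1)$, so $R_\eta\ge\varepsilon/3$ for large $n$.

### C.1. The effect of a small block

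In this section, $\Sigma$ is a $d\times d$ matrix with spectrum in $[\frac12,2]$, $\Omega=\Sigma^{-1}$ and $d/n\to\rho$. We use the models
$$\text{mean }\big(1,\ 2\tau_0\Sigma\beta/\sqrt n,\ 0\big),\qquad\text{covariance }\operatorname{diag}(1,\Sigma,I_{p-d-1}).\tag{11}$$

**Lemma 3.** *There are $\tau_0,\theta_0,a_1>0$ and real $a_2,a_3,K_0,K_1$, depending only on $(\lambda,c_0)$, with the following property. For $\zeta\sim\mathcal N(0,\Sigma)$, let*
$$z=\arg\min_z\ \tfrac12\|z\|_\Sigma^2-(\Sigma\beta+\zeta)^\top z+\theta_0\|z\|_1,\qquad\Gamma(\beta)=\mathbb E\big[a_1\beta^\top\Sigma z+a_2\|z\|_\Sigma^2+a_3\zeta^\top z\big].$$
*If $\|\beta\|^2\le Bd$ and $\rho$ is small enough in terms of $B$, then the model (11) satisfies*
$$\mathrm{err}_n=K_0+K_1\rho-\Gamma(\beta)/n+O_B(\rho^2)+o(1).$$

*Proof.* Put $r=1-\mu^\top\omega_g$ and $\theta=\lambda/\nu$. By (8), the first coordinate of $\omega_g$ is $r+o_P(1)$, and its last block is $\tau S_\theta(Z)/\sqrt n$. Its middle block is $\tau\tilde z/\sqrt n$. Here $\tilde z$ is defined like $z$, with $\theta$ in place of $\theta_0$ and $(2\tau_0r/\tau)\beta$ in place of $\beta$, and $\zeta/\sqrt n$ is the middle block of $g$.

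Let $V(\theta)=\mathbb ES_\theta(Z)^2$ and $P(\theta)=\mathbb EZS_\theta(Z)=2Q(\theta)$. The definitions of $r,\tau,\nu$, Lemma 2 and the law of large numbers give
$$2r=1-e_1,\qquad\tau^2(1-c_0V)=2r^2+e_2,\qquad\tau(1-c_0P)=\lambda/\theta+e_3,\tag{12}$$
where, up to $o_P(1)$,
$$e_1=\frac{2\tau_0\tau}n\beta^\top\Sigma\tilde z,\qquad e_2=\frac{\tau^2}n\|\tilde z\|_\Sigma^2-\rho\tau^2V,\qquad e_3=\frac\tau n\zeta^\top\tilde z-\rho\tau P .$$
Since $\|\tilde z\|=O_B(\sqrt d)$ w.h.p., all three are $O_B(\rho)$.

When $e_2=e_3=0$, eliminating $\tau$ gives
$$\lambda=\sqrt2\,r\,W(\theta),\qquad W=\frac{\theta(1-c_0P)}{\sqrt{1-c_0V}}\quad\text{on }\{\theta>0:c_0P<1\}.$$
We have $V\le P$, $P'=-2\varphi$ and $-4\varphi\le V'<0$. Hence $(\log W)'\ge1/\theta$, and $W$ increases from $0$ to $\infty$. So (12) with $e=0$ has a unique solution, which defines $(\frac12,\tau_0,\theta_0)$. The implicit function theorem applies at this solution. Since $\tau$ and $\theta$ stay in a compact subset of $(0,\infty)$, for small $\rho$ the triple $(r,\tau,\theta)$ is w.h.p. the resulting smooth function of $e$.

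By Proposition 1, $\mathrm{err}_n=Q(\mathsf s)+o_P(1)$, where
$$\mathsf s=\frac{1-r}{r\sqrt{\tau^2/r^2-1}}.$$
At $e_2=e_3=0$, increasing $e_1$ decreases $r$, increases $\theta$, and decreases $\tau^2/r^2=2/(1-c_0V)$. Thus $\partial\mathsf s/\partial e_1>0$.

Expand $Q(\mathsf s)$ to first order in $e$. By strong convexity, $\|\tilde z-z\|=O_B(\rho\sqrt d)$. Replacing $(\tilde z,\tau,\theta)$ by $(z,\tau_0,\theta_0)$ therefore changes $e$ by $O_B(\rho^2)$. Taking expectations finishes the proof, since $(\|z\|^2+\|\zeta\|^2)/n$ is bounded in $L^2$. ∎

From now on we write $\theta=\theta_0$. In (11) with known $\Sigma$, the pilot mean is sufficient. It is equivalent to $\beta+\mathcal N(0,n\Omega/(4\tau_0^2m))$. Since $\Omega\succeq\frac12I$, the pilot can be simulated from
$$\beta+\sigma Z,\qquad\sigma^2=n/(8\tau_0^2m).\tag{13}$$

### C.2. Hiding one bit, and the identity covariance

**Lemma 4.** *Let $h$ be a function whose third distributional derivative is nonzero and compactly supported, and let $K>0$. There are probability laws $\pi_\pm$, with all moments finite and equal, such that $\int(h*\varphi)\,d\pi_+>\int(h*\varphi)\,d\pi_-$ and*
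$$\mathrm{TV}(\pi_+*\varphi_\sigma,\pi_-*\varphi_\sigma)\le Ce^{-K\sigma^2}\quad\text{for all }\sigma>0.$$
*If $h$ is odd, $\pi_-$ can be taken to be the reflection of $\pi_+$, and both are then centered.*

*Proof.* The Fourier transform of $(h*\varphi)'''$ is a nonzero entire function. So there is a real Schwartz function $u$, with $\hat u\in C_c^\infty(\{|\xi|>2\sqrt K\})$, such that $\int(h*\varphi)u'''>0$. All moments of $u'''$ vanish. Let $\pi_\pm$ be its normalized positive and negative parts. The TV bound follows from (5) applied to $u'''*\varphi_\sigma$. If $h$ is odd, replace $u$ by its even part. ∎

*Necessity in Theorem 1(a).* When $\Sigma=I$, Stein's identity gives $\Gamma(\beta)=\sum_j(h*\varphi)(\beta_j)$, where
$$h(x)=a_1xS_\theta(x)+a_2S_\theta(x)^2+(a_3-a_1)\mathbf 1_{|x|>\theta}.$$
This function is piecewise quadratic. It vanishes on $(-\theta,\theta)$, and its slope just to the right of $\theta$ is $a_1\theta\ne0$. So Lemma 4 applies.

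Suppose $n/m\ge c\log n$ along a subsequence. Choose $K$ such that $ne^{-K\sigma^2}\to0$, and draw the $\beta_j$ i.i.d. from $\pi_+$ or from $\pi_-$. The two laws of (13) are at TV distance $o(1)$. The ratio $\Gamma(\beta)/d$ converges in probability to two distinct limits, and $\|\beta\|^2\le Bd$ w.h.p. for a constant $B$. For small fixed $\rho$, Lemma 3 separates the two errors. ∎

### C.3. The layered construction

Suppose (4) fails. Then $n/m\ge(\log_kn)^2$ along a subsequence, for some fixed $k\ge2$.

Apply Lemma 4 with $h=[\,\cdot\,]_\theta$ and $K=1$. We get centered laws $\pi_\pm$ such that $\mathbb E[x+Z]_\theta=\pm a$ for $x\sim\pi_\pm$, with $a>0$. Fix $\kappa>0$ with $3\kappa\le\min(\frac12,\frac\eta{1+\eta})$. The constants $\kappa_j\in(0,\kappa]$ and the integers $D_j$, for $1\le j<k$, are chosen in Section C.5. They do not depend on $n$.

**Layers.** Let $N$ be a power of two in $[\log^4n,2\log^4n]$, and let $q$ be an integer. Layer $j\in\{1,\dots,k\}$ is indexed by
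$$(i_0,\dots,i_{k-1})\in[q]\times[N]^{j-1}\times[D_jN]\times\dots\times[D_{k-1}N].$$
Its size $p_j$ satisfies $p_j=D_jp_{j+1}$.

Stack $D_j$ copies of an $N\times N$ Hadamard matrix and divide by $\sqrt{D_jN}$. The result has orthonormal columns and entries $\pm(D_jN)^{-1/2}$. Let $U_j:\mathbb R^{p_{j+1}}\to\mathbb R^{p_j}$ apply this matrix along the index $i_j$. Then $U_j^\top U_j=I$, and each row of $U_j$ has squared norm $1/D_j$.

We add one more block, denoted $*$, whose size $p_*$ is a constant multiple of $p_k$. Put $\bar p=\sum_{j\le k}p_j$ and $d=\bar p+p_*$. The integer $q$ is chosen so that $d/n\to\rho$.

**Covariance.** Let $\Omega=I+J$, where $J$ is symmetric and its only nonzero blocks are
$$J_{j,j+1}=-\kappa_jU_j,\qquad J_{k,*}=\kappa\,\mathbf 1\mathbf 1^\top/\sqrt{p_kp_*},$$
and their transposes. Since $\|J\|\le3\kappa$, the matrix $\Sigma=\Omega^{-1}$ is admissible for both $\mathcal G_\eta$ and Lemma 3. It is deterministic and the same under both priors.

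**Priors.** Given a sign $\mathsf b\in\{\pm1\}$, set all bits $u^{(k)}_i$ of layer $k$ equal to $\mathsf b$. Going down from layer $k$ to layer $1$, draw independently
$$x_i^{(j)}\sim\pi_{u_i^{(j)}},\qquad u^{(j-1)}=\operatorname{sign}\big(b_{j-1}U_{j-1}x^{(j)}+Z\big),\qquad b_j:=\frac{\sqrt{\pi/2}}{a\kappa_j}.$$
Finally, let $\beta=\bar\beta+x^{(1)}$, with $x^{(1)}$ placed on layer $1$. The deterministic part $\bar\beta$ equals $\theta J_{k,*}\mathbf 1$ on layer $k$, equals $x_*\mathbf 1$ on block $*$ for a constant $x_*>0$, and vanishes elsewhere.

### C.4. The pilot does not detect the sign

By (13), it suffices to study $Y=x^{(1)}+\sigma Z$. Start the construction from arbitrary bits in layer $j$. Let $\Delta_j$ be the largest TV change in the law of $Y$ caused by flipping one of these bits.

Put $\ell_j=\log_{k+1-j}n$, so that $\ell_{j+1}=e^{\ell_j}$ and $\ell_{k+1}=n$. We claim that $\Delta_j\le\ell_{j+1}^{-2}$ for large $n$. For $j=1$, Lemma 4 gives $\Delta_1\le Ce^{-c\ell_1^2}\le\ell_2^{-2}$.

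Assume the claim for some $j<k$, and write $\delta=\ell_{j+1}^{-2}$. Flipping a bit of layer $j+1$ changes the law of one coordinate $x$ of $x^{(j+1)}$ from $\pi_+$ to $\pi_-$. This coordinate affects $D_jN$ bits of layer $j$, one in each slice $\{i_j=l\}$. Condition on the other coordinates of $x^{(j+1)}$ and on all other bits of layer $j$. These are independent of $x$, and the flip does not change their law.

The remaining steps act only along $i_1,\dots,i_{j-1}$. Given the $D_jN$ bits, the slices of $Y$ are therefore independent. Slice $l$ has one of two laws $P_l^\pm$, according to its bit, and $\mathrm{TV}(P_l^+,P_l^-)\le\delta$. We may thus write
$$P_l^\pm=(1-\delta)P_l^0+\delta\tilde P_l^\pm$$
with probability laws $P_l^0$ and $\tilde P_l^\pm$. Hence $Y$ can be simulated from the bits in an independent random set $\mathcal R$, which contains each $l$ with probability $\delta$.

These bits are functions of $|\mathcal R|$ variables of the form $\pm b_jx/\sqrt{D_jN}+Z_l$. A sufficient statistic for them is $x$ plus Gaussian noise of variance $D_jN/(b_j^2|\mathcal R|)$. By Chernoff's bound, $|\mathcal R|\le2\delta D_jN$ except with probability $e^{-\delta N/3}$, and $\delta N\ge\ell_{j+1}^2$. Lemma 4 gives
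$$\Delta_{j+1}\le e^{-\ell_{j+1}^2/3}+Ce^{-\ell_{j+1}^2/(2b_j^2)}\le\ell_{j+2}^{-2}.$$

This proves the claim. Flipping the bits of layer $k$ one at a time, we see that the two laws of the pilot are within $p_k/n^2\to0$ in TV.

### C.5. The Lasso detects the sign

Let $z$ be as in Lemma 3, and put $v=\Sigma\beta+\zeta-\Sigma z\in\theta\,\partial\|z\|_1$. Then $z=\beta+\Omega(\zeta-v)$ and $v=[v+z]_\theta$, that is,
$$v=[\beta+\Omega\zeta-Jv]_\theta.\tag{14}$$
The right side is a $\frac12$-contraction in $v$.

Write $\Omega\zeta=\Omega^{1/2}\xi$ with $\xi$ standard Gaussian. We compare $v$ with the vector $v^\circ$ whose blocks are
$$v_j^\circ=[x^{(j)}+\xi_j]_\theta,\qquad v_*^\circ=\theta\mathbf 1.$$
Below, $\|\cdot\|_{L^2}$ is the root mean square norm over both the prior and $\zeta$. The constants $C$ depend only on $(\lambda,c_0)$.

**The residual of $v^\circ$ in (14).** On layer $k$, the term $\bar\beta$ cancels $J_{k,*}v_*^\circ$. Four contributions remain.

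1. *Correlated noise.* We have $\|\Omega\zeta-\xi\|_{L^2}^2\le\|J\|_F^2=2\sum_j\kappa_j^2p_{j+1}+2\kappa^2$.

2. *Feedback.* We have $\|\kappa_jU_jv_{j+1}^\circ\|\le\kappa_j\theta\sqrt{p_{j+1}}$.

3. *Decoding.* Given $x^{(j+1)}$, the coordinates of $v_j^\circ$ are independent and bounded by $\theta$. Their means are
$$a\big(1-2Q(t_l)\big)=a\sqrt{2/\pi}\,t_l+O(t_l^2),\qquad t=b_jU_jx^{(j+1)}.$$
By the choice of $b_j$, the map $\kappa_jU_j^\top$ sends the linear term exactly to $x^{(j+1)}$. Given their bits, the coordinates of $x^{(j+1)}$ are independent and centered, so $\mathbb Et_l^4\le Cb_j^4/D_j^2$. Adding variance and squared bias,
$$\|\kappa_jU_j^\top v_j^\circ-x^{(j+1)}\|_{L^2}^2\le C\big(\kappa_j^2+\kappa_j^{-2}D_j^{-1}\big)p_{j+1}.$$

4. *Block $*$.* On this block, the entries of $\Omega\zeta$ are standard Gaussian, and those of $Jv^\circ$ and $Jv$ have modulus at most $\theta$. Put $\iota=\|(2\theta-x_*-Z)_+\|_{L^2}$. The residual on this block and the difference $v_*-\theta\mathbf 1$ both have $L^2$ norm at most $\iota\sqrt{p_*}$.

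The contraction property now gives
$$\|v-v^\circ\|_{L^2}\le C\sum_{j<k}\Big(\kappa_j+\frac1{\kappa_j\sqrt{D_j}}\Big)\sqrt{p_{j+1}}+2\iota\sqrt{p_*}+C.\tag{15}$$

**Choice of constants.** For $j=k-1,\dots,1$, choose first $\kappa_j$ and then $D_j$ so that the $j$-th term of (15) is at most $a\sqrt{p_k}/(200k)$. This is possible because $p_{j+1}/p_k$ has already been fixed.

Next choose $p_*/p_k$ so large that the term $C\bar p$ in (16) below is at most $a_1\bar G/100$, where $\bar G=\kappa\theta a\sqrt{p_kp_*}$.

Then choose $x_*$ so large that $(1+x_*)\iota p_*\le p_k\min(1,a/800)$. With these choices, $\|v-v^\circ\|_{L^2}\le a\sqrt{p_k}/100$ for large $n$.

**Evaluation of $\Gamma$.** Put $G=\kappa\theta\sqrt{p_*/p_k}\,\mathbf 1^\top v_k$. The coordinates of $v_k^\circ$ are i.i.d. and bounded, with mean $\mathsf ba$. Hence
$$\mathbb E|G-\mathsf b\bar G|\le\bar G/100+o(n).$$

Substituting $z=\beta+\Omega(\zeta-v)$ into the definition of $\Gamma$ gives
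$$\Gamma(\beta)=(a_1+a_2)\|\beta\|_\Sigma^2+(a_2+a_3)d+\mathbb E_\zeta\big[a_2\|v\|_\Omega^2-(a_1+2a_2)\beta^\top v-(2a_2+a_3)\zeta^\top\Omega v\big].$$
By the choice of $x_*$, replacing $v_*$ by $\theta\mathbf 1$ costs at most $Cp_k$ in $L^1$. The coordinates of $x^{(1)}$ are centered and uncorrelated, so $\bar\beta^\top\Sigma x^{(1)}=O(\sqrt n)$ in $L^1$. The same bound holds for $\mathbf 1^\top(\Omega\zeta)_*$. Therefore, with errors of at most $C\bar p+o(n)$ in $L^1$,
$$\|\beta\|_\Sigma^2\approx\|\bar\beta\|_\Sigma^2,\qquad\|v\|_\Omega^2\approx\theta^2p_*+2G,\qquad\beta^\top v\approx x_*\theta p_*+G,\qquad\zeta^\top\Omega v\approx0.$$
The terms in $a_2G$ cancel. So, for a number $\Gamma_0$ that does not depend on $\mathsf b$,
$$\mathbb E\big|\Gamma(\beta)-\Gamma_0+\mathsf b\,a_1\bar G\big|\le a_1\bar G/100+C\bar p+o(n)\le0.03\,a_1\bar G.\tag{16}$$

**Conclusion.** By Markov's inequality, $\mathsf b(\Gamma_0-\Gamma(\beta))\ge a_1\bar G/2$ with prior probability at least $0.94$. The ratio $\bar G/d$ is a positive constant, and $\|\beta\|^2\le Bd$ w.h.p. Neither $\bar G/d$ nor $B$ depends on $\rho$.

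We choose $\rho>0$ last. For $\rho$ small, the model (11) lies in $\mathcal G_\eta$ w.h.p., and the $O_B(\rho^2)$ term of Lemma 3 is below $a_1\bar G/(4n)$. The two priors then give test errors separated by a positive constant, while by Section C.4 their pilots are asymptotically indistinguishable. Hence $R_\eta(n,m)\not\to0$, even when $\Sigma$ is known. This completes the proof of Theorem 1. ∎
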